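# Divergence, reciprocity, and worst-case monostability in excitatory-inhibitory neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability conditions for excitatory-inhibitory (E-I) circuits are most useful when they do not require the wiring diagram. Betteti et al. gave such a condition, based on the arithmetic mean of in- and out-degrees, for firing-rate networks with homogeneous weights and reciprocal E-I contacts. We determine how far conditions of this kind can be improved, for bounded nondecreasing activations of maximal slope one. From bounds on dissipation, total synaptic strengths, and the mismatch of reciprocal weights, we form an explicit $2\times2$ matrix for each exponent $p\ge1$. If one of these matrices is Hurwitz, every network obeying the bounds is globally exponentially stable at every constant input. If their largest eigenvalues have a positive infimum, we construct a network with many weak synapses that obeys the bounds and has two equilibria. Only the boundary between these cases is left undecided, and no finite set of exponents suffices. For fixed homogeneous weights and arbitrarily many reciprocal contacts, the threshold is instead set by the geometric mean of the degrees. When one cell type has unequal in- and out-degree bounds and violates this threshold by a small relative amount $\delta$, the smallest counterexample has $\exp(\Theta(\delta^{-1/2}))$ neurons.

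## Introduction

A circuit that reports a stimulus reliably should reach the same response from every initial state. For asymmetric networks, the standard certificate of this monostability is Lyapunov diagonal stability ($\mathcal{LDS}$). Forti and Tesi [3] established it for Hopfield networks. Retnaraj et al. [2] recently proved that it gives global exponential stability of firing-rate networks with arbitrary time constants, settling a conjecture of Betteti et al. [1]. Testing $\mathcal{LDS}$, however, requires every synaptic weight, and one seldom knows more about a circuit than a few totals for each cell type.

Two kinds of conditions need only such totals. Dominance and non-Euclidean contraction conditions [4, 5] bound sums of absolute weights. They allow arbitrary wiring, but treat negative feedback as if it were positive. The degree condition of [1] uses the signs: when weights are homogeneous and E-I contacts are reciprocal, a diagonal rescaling cancels the E-I terms. Arbitrarily strong feedback is then allowed, provided that dissipation exceeds the arithmetic mean of the same-type strengths entering and leaving a neuron. Both kinds of conditions are sufficient, and to our knowledge the best condition obtainable from these totals has not been identified.

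In this paper we find that condition, up to its boundary, and construct the counterexamples that show it cannot be improved. It is a family of inequalities indexed by an exponent $p$. Dominance appears at $p=1$ and $p\to\infty$, and a sharpened form of the condition of [1] appears at $p=2$. The main work is the converse, which assembles the failures at all exponents into one finite network with two equilibria. We then return to the setting of [1], with its weights and degrees fixed, and find its threshold and the size of its smallest counterexamples. Formal statements and proofs are in the Supporting information.

## Taking the degree condition to its limit

### A circuit known only through its totals

We study the dynamics

$$T\dot x=-Dx+\Phi(Wx+u),\tag{1}$$

where $T$ and $D$ are positive diagonal matrices, $W$ obeys Dale's law, and the activation has maximal slope one. A *profile* records four bounds for each type $X\in\{E,I\}$:

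- $\ell_X$, a lower bound on dissipation minus self-coupling;
- $a_X$, an upper bound on the strength a neuron receives from other neurons of its type;
- $b_X$, an upper bound on the strength it sends to them;
- $g_X$, an upper bound on the nominal strength it receives from the opposite type.

A last number $\eta\in[0,1]$ measures reciprocity. In each E-I contact, both synapses lie between $\eta$ times their nominal strength and their full nominal strength. The networks of [1] have $\eta=1$, while $\eta=0$ permits one-way contacts.

### Each exponent gives a certificate

For $p\ge1$ define

$$m_X(p)=\ell_X-a_X^{1-1/p}b_X^{1/p},\qquad M_p=\sup_{t>0}\mu_p(t),\qquad \mu_p(t)=\frac{t-\eta t^{p-1}}{1+t^p}.\tag{2}$$

The margin $m_X(p)$ is the dissipation left over when activity is measured in the $p$-norm. The constant $M_p$ measures how far the two synapses of a contact are from cancelling in that norm. For $\eta=1$ it is the numerical radius of a quarter turn of the real plane with the $p$-norm, a constant studied in Banach space geometry [7].

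Theorem 1 shows that every network with the given profile is monostable if, for some $p$,

$$m_E(p)>0,\qquad m_I(p)>0,\qquad m_E(p)\,m_I(p)>g_Eg_I\,M_p^2.\tag{3}$$

Equivalently, $\Lambda^\star<0$, where

$$\Lambda(p)=\lambda_{\max}\begin{pmatrix}-m_E(p)&g_EM_p\\ g_IM_p&-m_I(p)\end{pmatrix},\qquad \Lambda^\star=\inf_{1\le p<\infty}\Lambda(p).\tag{4}$$

### When all exponents fail, some wiring fails

Theorem 2 shows that if $\Lambda^\star>0$, some network with the given profile has two equilibria at one input. For $\eta=1$ this network is homogeneous and reciprocal. Adding $\varepsilon$ to both $\ell_E$ and $\ell_I$ lowers $\Lambda^\star$ by $\varepsilon$, so $\Lambda^\star$ is the critical amount of extra dissipation.

Outside the case $\Lambda^\star=0$, uniqueness of equilibria, global stability, and $\mathcal{LDS}$ are therefore equivalent as properties of the whole class. For a single network they are not: the equilibrium can be unique at every input while a periodic orbit attracts [6].

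The construction sorts neurons into levels, according to how much their rates differ between the two equilibria. Divergent wiring spreads a large difference on few neurons into a small difference on many, and convergent wiring gathers it back. Each exponent tests whether one weighted total of these differences must decay around such a loop. We show that these tests are the only obstructions.

## Consequences for homogeneous and heterogeneous circuits

### Unlimited contacts lead to the geometric mean

Betteti et al. take $\eta=1$ and do not bound the number of E-I contacts. In our notation their condition is $\ell_X>(a_X+b_X)/2$ for both types. Since $M_2=0$ when $\eta=1$, it can be relaxed to

$$\ell_X>\sqrt{a_Xb_X}.\tag{5}$$

This relaxation only replaces Gershgorin's theorem by Schur's test in their proof. The new point, proved in Theorem 3, is that (5) is sharp at every fixed choice of weights and same-type degree bounds. Once it is strictly violated for excitation, reciprocal inhibition can create two equilibria even in a feedforward excitatory network. For $a_X\ne b_X$, counterexamples near the threshold must be very large, so simulations of small circuits would misplace it.

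### Limited contacts lead to intermediate exponents

Take $\eta=1$, $\ell_E=\ell_I=1$, $a_I=b_I=0$, and divergent excitation with $a_E=1/3$ and $b_E=16/3$. Condition (5) fails, and row dominance requires $g_Eg_I<2/3$. At $p=4$, the substitution $v=1/t-t$ gives $\mu_4=v/(v^2+2)$, so $M_4^2=1/8$. Since $m_E(4)=1/3$, condition (3) allows $g_Eg_I<8/3$, a loop gain four times as large. Corollary 1 shows that exponents near every $p\in(1,\infty)$ are needed.

### Strong loops tolerate little heterogeneity

Heterogeneous weights are raised in [1] as a direction for further work. When $a_X=b_X<\ell_X$ for both types, the best exponent is $2$, and the sharp tolerance to mismatch is

$$1-\eta<2\sqrt{\frac{(\ell_E-a_E)(\ell_I-a_I)}{g_Eg_I}}.\tag{6}$$

In the worst case, arbitrarily strong E-I feedback is thus safe only under exact reciprocity.

## Conclusions

For two cell types described by a profile, condition (3) is the best possible guarantee of monostability, apart from the case $\Lambda^\star=0$. Any further improvement must use more information about the circuit.

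The sharpness concerns the worst wiring, and typical wirings may be stable well beyond it. Theorem 2 uses many weak synapses, so a small fixed number of E-I contacts per neuron may permit better conditions. Our counterexamples have two equilibria, which excludes monostability for all time constants. We do not claim that both equilibria attract.

# Supporting information

## 1 Preliminaries

### 1.1 Notation and model

The finite set of neurons is $V=V_E\sqcup V_I$. Throughout, $X$ denotes one type and $Y$ the other. The entry $W_{ij}$ is the synapse from $j$ to $i$. It is nonnegative for $j\in V_E$ and nonpositive for $j\in V_I$. We write $D=\operatorname{diag}(d_i)$. A matrix $A$ is in $\mathcal{LDS}$ if $PA+A^\top P\prec0$ for some positive diagonal $P$. The coefficient of $z^k$ in a Laurent polynomial $F$ is $F[k]$.

**Assumption 1 (Activation).** $\Phi_i(x)=\phi(x_i)$, where $\phi$ is bounded and nondecreasing, with least Lipschitz constant $1$.

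Examples are the saturation $[\cdot]_0^1$ and sigmoids of maximal slope one. A network $(D,W)$ is *monostable* if (1) has a globally asymptotically stable equilibrium for every $T$ and every constant $u$.

**Definition 1 (Networks with a given profile).** A profile consists of $\eta\in[0,1]$ and, for each type, numbers $\ell_X,g_X>0$ and numbers $a_X,b_X$ that are both positive or both zero. In the latter case $m_X(p)=\ell_X$. A network has this profile if there are constants $w_E,w_I>0$ and contact sizes $C_{ij}=C_{ji}\ge0$ such that every $i\in V_X$ satisfies:

- (N1) $d_i-W_{ii}\ge\ell_X$;
- (N2) $\sum_{j\in V_X\setminus\{i\}}|W_{ij}|\le a_X$ and $\sum_{j\in V_X\setminus\{i\}}|W_{ji}|\le b_X$;
- (N3) $\eta w_XC_{ij}\le|W_{ij}|\le w_XC_{ij}$ for all $j\in V_Y$, and $w_X\sum_{j\in V_Y}C_{ij}\le g_X$.

We use the formula for $\mu_p$ in (2) for all real $p$. Evaluating at $t=1$, and using $t\le1+t^p$, gives

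$$(1-\eta)/2\le M_p\le1\qquad(p\ge1).\tag{7}$$

### 1.2 Known results

**Fact A** ([2, Theorem IV.6 and Corollary IV.7]). If $\phi$ is nondecreasing and $1$-Lipschitz and $W-D\in\mathcal{LDS}$, then (1) has a unique, globally exponentially stable equilibrium for every $T$ and $u$.

**Fact B** ([8]). If $A\notin\mathcal{LDS}$, there is a nonzero symmetric positive semidefinite $Z$ with $(AZ)_{ii}\ge0$ for all $i$.

**Fact C** (Pólya's theorem [9] for binary forms, dehomogenized). If a real Laurent polynomial $f$ is positive on $(0,\infty)$, then $(1+z)^Kf$ has nonnegative coefficients for all large integers $K$.

### 1.3 Self-sustaining patterns

Call $\xi\in\mathbb R^V$ *self-sustaining* if $\xi_i((W-D)\xi)_i>0$ for all $i$. The next lemma is a form of the classical link between sign reversal and loss of uniqueness [10, 3].

**Lemma 1 (Two equilibria).** Under Assumption 1, a network with a self-sustaining vector has two distinct equilibria at some constant input.

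*Proof.* We claim that for $\sigma\in(0,1)$ and all small $h\ne0$, some $y$ satisfies $\phi(y+h)-\phi(y)=\sigma h$. It suffices to treat $h>0$. On some interval, of length $H$ say, $\phi$ increases by $\Delta>\sigma H$. Cover it by $\lceil H/h\rceil$ consecutive intervals of length $h$. One of them has secant slope at least $\Delta/(H+h)$, which exceeds $\sigma$ for small $h$. By boundedness the secant slope tends to $0$ as $y\to\infty$, so continuity proves the claim.

The numbers $\sigma_i=d_i\xi_i/(W\xi)_i$ lie in $(0,1)$. For small $\varepsilon>0$, the claim gives $y_i$ with
$$\phi\bigl(y_i+\varepsilon(W\xi)_i\bigr)=\phi(y_i)+\varepsilon d_i\xi_i.$$
Put $x=D^{-1}\Phi(y)$ and $u=y-Wx$. Both $x$ and $x+\varepsilon\xi$ are equilibria. ∎

**Remark 1 (Sign rule).** Let $\xi$ have no zero entry. A synapse $j\to i$ contributes $\pm|W_{ij}||\xi_j|$ to $\operatorname{sgn}(\xi_i)(W\xi)_i$. We say that it *supports* $i$ if the sign is positive. An excitatory synapse supports its target exactly when $\xi_i\xi_j>0$, and an inhibitory one exactly when $\xi_i\xi_j<0$. A reciprocal E-I contact therefore supports exactly one of its ends, and the relative sign selects which.

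## 2 Stability of networks with a given profile

The following proof obtains a quadratic certificate from a $p$-norm estimate, in the spirit of the change of density of Johnson and Jones [11].

**Theorem 1 (Any exponent suffices).** If $\Lambda^\star<0$, every network with the given profile has $W-D\in\mathcal{LDS}$. Under Assumption 1 it is monostable, with exponential convergence.

*Proof.* Fix $p$ satisfying (3), and choose $\lambda>0$ with
$$\lambda g_EM_p<m_E(p),\qquad g_IM_p<\lambda m_I(p).\tag{8}$$

Suppose $W-D\notin\mathcal{LDS}$. Take $Z$ from Fact B and put $r_i=\sqrt{Z_{ii}}$. Delete the neurons with $r_i=0$. Their rows and columns in $Z$ vanish, and (N1)–(N3) persist. Write $Z_{ij}=c_{ij}r_ir_j$, with $c_{ij}=c_{ji}\in[-1,1]$. For $i\in V_X$, the inequality $((W-D)Z)_{ii}\ge0$ gives
$$\ell_Xr_i\le\sum_{j\in V_X\setminus\{i\}}|W_{ij}|r_j+\sum_{j\in V_Y}W_{ij}c_{ij}r_j.$$

Multiply by $r_i^{p-1}$, sum over $V_X$, and set $R_X=\sum_{i\in V_X}r_i^p$. By Hölder's inequality and (N2), the same-type terms satisfy
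$$\sum|W_{ij}|r_i^{p-1}r_j\le\Bigl(\sum|W_{ij}|r_i^p\Bigr)^{1-1/p}\Bigl(\sum|W_{ij}|r_j^p\Bigr)^{1/p}\le a_X^{1-1/p}b_X^{1/p}R_X.$$
Hence
$$m_X(p)R_X\le\sum_{i\in V_X,\ j\in V_Y}W_{ij}c_{ij}r_i^{p-1}r_j.\tag{9}$$

Add the two inequalities (9), with weights $1/(\lambda w_E)$ for $E$ and $\lambda^{1-p}/w_I$ for $I$. For $e\in V_E$ and $i\in V_I$, write $W_{ei}=-\alpha w_EC_{ei}$ and $W_{ie}=\beta w_IC_{ei}$, with $\alpha,\beta\in[\eta,1]$. With $x=r_e$ and $y=r_i/\lambda$, this pair contributes to the right side
$$c_{ei}C_{ei}\,(\beta y^{p-1}x-\alpha x^{p-1}y)\le C_{ei}M_p(x^p+y^p).$$
Here we used the definition of $M_p$ at $t=x/y$ or $t=y/x$, according to the sign of the bracket. Summing over pairs and using (N3),
$$\frac{m_E(p)}{\lambda w_E}R_E+\frac{\lambda m_I(p)}{\lambda^pw_I}R_I\le\frac{g_EM_p}{w_E}R_E+\frac{g_IM_p}{\lambda^pw_I}R_I.$$
Since $R_E+R_I>0$, this contradicts (8). Fact A completes the proof. ∎

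## 3 Networks with two equilibria

### 3.1 Designs

We seek a self-sustaining vector whose entries are $\pm\rho^k$, for a fixed $\rho>1$ and integer *levels* $k$. Generating functions keep track of the neurons and synapses at each level.

**Definition 2 (Design).** A design consists of Laurent polynomials $N_X\neq0$, $A_{X,j}$ and $B_{X,j}$ with nonnegative coefficients. Here $j$ ranges over a finite set of nonzero integers. Its *slacks* are

$$\begin{aligned}
F^1_X&=a_XN_X-\sum_jA_{X,j},\\
F^2_X&=b_XN_X-\sum_jz^jA_{X,j},\\
F^3_X&=g_XN_X-\sum_j\bigl(B_{X,j}+z^jB_{Y,j}\bigr),\\
F^4_X&=\sum_j\bigl(\rho^jA_{X,j}+\rho^jB_{X,j}-\eta\rho^{-j}z^jB_{Y,j}\bigr)-\ell_XN_X.
\end{aligned}$$

If $a_X=b_X=0$, we require $A_{X,j}=0$ and omit $F_X^1$ and $F_X^2$.

Up to a common scale, $N_X[k]$ will be the number of type-$X$ neurons at level $k$. The coefficients $A_{X,j}[k]$ and $B_{X,j}[k]$ will be the total supporting weight that these neurons receive from level $k+j$, of type $X$ and type $Y$ respectively. The first three slacks express (N2) and (N3), and the fourth expresses self-sustainment.

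We need slacks with nonnegative coefficients. We first make their values positive near each $z>0$, and then glue the local solutions. This strategy follows the local-global principles for positive polynomials in [12, 13]. We prove the case we need directly.

### 3.2 One exponent at a time

**Lemma 2 (Local designs).** Suppose $\Lambda^\star>0$. There are $\rho>1$, points $0<z_1<\dots<z_h$, and designs $\mathcal D_0,\dots,\mathcal D_h$ such that the slacks of $\mathcal D_i$ are positive on $J_i$. Here $J_0=(0,z_1]$, $J_h=[z_h,\infty)$, and $J_i=[z_i,z_{i+1}]$ otherwise.

*Proof.* A *scheme* consists of constants $s_X,t_X,\nu,\lambda>0$ and $\alpha_X,\beta_X\ge0$. For real $p$, put $q_E=\nu\lambda^p$ and $q_I=1/q_E$. Call the scheme *valid at $p$* if both types satisfy

$$\alpha_X<a_X,\qquad s_X^p\alpha_X<b_X,\qquad \beta_X+t_Y^pq_X\beta_Y<g_X,\tag{10}$$

$$s_X\alpha_X+\bigl[t_X\beta_X-\eta t_Y^{p-1}q_X\beta_Y\bigr]>\ell_X.\tag{11}$$

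If $a_X=b_X=0$, we set $\alpha_X=0$ and omit the first two inequalities. Constants left unspecified below equal $1$.

*Step 1: a single $p\ge0$.* It suffices to obtain (11) and the non-strict form of (10), since we can then multiply all $\alpha_X,\beta_X$ by a factor slightly below $1$. For $t,\lambda>0$, consider
$$t_E=\lambda t,\qquad t_I=t/\lambda,\qquad \beta_X=\frac{g_X}{1+t^p},\qquad \nu=\frac{g_E}{g_I}.\tag{12}$$
Then $t_Y^pq_X\beta_Y=t^p\beta_X$, so the third inequality of (10) holds with equality. The bracket in (11) equals $\lambda g_E\mu_p(t)$ for $E$ and $g_I\mu_p(t)/\lambda$ for $I$.

If $p<1$, then $\mu_p(t)\to\infty$ as $t\to\infty$. Use (12) with $\lambda=1$, $\alpha_X=0$ and $t$ large.

If $p\ge1$, take $\alpha_X=a_X$, and $s_X=(b_X/a_X)^{1/p}$ when $a_X>0$. The first two inequalities of (10) hold with equality, and (11) asks that the bracket exceed $m_X(p)$. There are two cases.

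- If $M_p>0$, the matrix in (4) has a positive eigenvector $(1,\lambda)$ for the eigenvalue $\Lambda(p)>0$. Thus $\lambda g_EM_p>m_E(p)$ and $g_IM_p/\lambda>m_I(p)$. Use (12) with $\mu_p(t)$ close to $M_p$.
- If $M_p=0$, then $m_X(p)<0$ for some type $X$. Take $\beta_X=0$, $\beta_Y=g_Y$ and $t_Y>\ell_Y/g_Y$. The conditions for $Y$ hold. Those for $X$ hold once $\nu$ makes $q_X$ small enough.

*Step 2: all $p\le0$.* Take $\nu=\lambda=1$, $\alpha_X=0$, and $\beta_E=\beta_I=\beta$ with $0<2\beta<\min(g_E,g_I)$. Any choice with $t_X>1+\ell_X/\beta$ for both types is valid at every $p\le0$.

*Step 3: all large $p$.* By (7), and since $m_X(p)\to\ell_X-a_X$, the largest eigenvalue of
$$\begin{pmatrix}a_E-\ell_E&g_E\\g_I&a_I-\ell_I\end{pmatrix}$$
is at least $\Lambda^\star>0$. Its positive eigenvector $(1,\lambda)$ gives $a_E+\lambda g_E>\ell_E$ and $a_I+g_I/\lambda>\ell_I$. Choose $\theta\in(0,1)$ so that both inequalities survive multiplication of their left sides by $\theta^2$. Set
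$$\nu=1,\quad \alpha_X=\theta a_X,\quad\beta_X=\theta g_X,\quad s_X=\theta,\quad t_E=\theta\lambda,\quad t_I=\theta/\lambda.$$
Every $p$-dependent term of (10) and (11) is a constant times $s_X^p$, $(t_E/\lambda)^p$ or $(t_I\lambda)^p$. These tend to zero, uniformly under small changes of $s_X,t_X,\lambda$. Hence the scheme and all such small changes of it are valid on a common half-line $[p_+,\infty)$, with $p_+>0$.

*Step 4: a common grid.* Validity is an open condition in $p$. By Step 1 and compactness, $[0,p_+]$ splits into finitely many closed intervals, each with a scheme valid throughout it. On each interval, validity survives small changes of $s_X,t_X,\lambda$. Add the two half-lines, keeping $\lambda=1$ in Step 2. For $\rho$ close enough to $1$, we may therefore assume that every $\lambda$ is an integer power of $\rho$, and that every $s_X$ and $t_X$ is a nonzero integer power of $\rho$.

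To each scheme associate the design with $N_E=1$ and $N_I=\nu z^{\log_\rho\lambda}$, with
$$A_{X,j}=\alpha_XN_X\ \text{ for }\rho^j=s_X,\qquad B_{X,j}=\beta_XN_X\ \text{ for }\rho^j=t_X,$$
and with all other entries zero. At $z=\rho^p$, positivity of its slacks is exactly (10) and (11). ∎

### 3.3 All exponents at once

**Lemma 3 (Gluing).** If $\Lambda^\star>0$, there are $\rho>1$ and a design whose slacks have nonnegative coefficients.

*Proof.* With the data of Lemma 2, put $\psi_i(z)=\prod_{l=1}^i(z/z_l)$ and $\psi=\max_i\psi_i$. Since $\psi_i/\psi_{i-1}=z/z_i$, we have $\psi_i=\psi$ exactly on $J_i$. For a positive integer $K$, consider the design $\sum_i\psi_i^K\mathcal D_i$. Each of its slacks has the form $f=\sum_i\psi_i^Kf_i$, where $f_i$ is the corresponding slack of $\mathcal D_i$.

Let $\zeta=z+1/z\ge2$. As $f_i$ is a Laurent polynomial positive on $J_i$, there is $R$ such that, for every $i$,
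$$|f_i|\le\zeta^R\ \text{ on }(0,\infty),\qquad f_i\ge\zeta^{-R}\ \text{ on }J_i.$$

The set $S_i=\{z>0:f_i(z)\le0\}$ is closed in $(0,\infty)$ and disjoint from $J_i$. The continuous function $\log(\psi/\psi_i)/\log\zeta$ is positive on $S_i$. It tends to $i$ as $z\to0$ and to $h-i$ as $z\to\infty$. Moreover, $S_0$ is bounded away from zero and $S_h$ is bounded. Hence there is $c>0$ with $\psi_i/\psi\le\zeta^{-c}$ on $S_i$, for every $i$.

At a given $z$, keep one term whose interval contains $z$, and all the negative terms. This gives
$$f/\psi^K\ge\zeta^{-R}-h\,\zeta^{R-cK}.$$
For large $K$, every slack is thus positive on all of $(0,\infty)$. By Fact C, multiplying the design by a large power of $1+z$ finishes the proof. ∎

### 3.4 From designs to circuits

**Theorem 2 (The condition cannot be improved).** Let Assumption 1 hold and let $\Lambda^\star>0$. For every sufficiently large integer $n$, some network with the given profile has two equilibria at one constant input. Its dissipation depends only on the type, and all its same-type synapses have magnitude $1/n$. Each E-I contact has magnitude $1/n$ in one direction and $\eta/n$ in the other.

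*Proof.* Apply Lemma 3 with $\ell_X+\varepsilon$ in place of $\ell_X$, where $0<\varepsilon<\Lambda^\star$. Multiply all $A_{X,j}$ and $B_{X,j}$ by a number $\theta<1$ with $\theta(\ell_X+\varepsilon)>\ell_X$ for both types. For the original profile, every slack now satisfies
$$F_X^{\,l}[k]>0\quad\text{whenever }N_X[k]>0.\tag{13}$$
If $N_X[k]=0$, nonnegativity of the first three slacks shows that no positive coefficient of an $A$ or a $B$ involves level $k$ of type $X$, at either end.

For each $(X,k)$ with $N_X[k]>0$, create two groups of $\lceil n^2N_X[k]\rceil$ neurons of type $X$. Set $\xi=\rho^k$ on one group and $\xi=-\rho^k$ on the other.

Let $c$ be a positive coefficient $A_{X,j}[k]$ or $B_{X,j}[k]$. Its target is $(X,k)$, and its source is $(X,k+j)$ or $(Y,k+j)$ respectively. By Remark 1, each target group would be supported by exactly one of the two source groups. Join each such pair of groups by a simple bipartite graph with $\lfloor n^3c\rfloor$ edges, whose degrees differ by at most one within each side. Such a graph exists for large $n$. Indeed, of order $n^4$ edges are available, and a graph minimizing the sum of squared degrees has this property, because otherwise an edge could be moved to a vertex of smaller degree.

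Each edge carries a synapse of magnitude $1/n$ from source to target. An edge arising from a $B$ also carries a return synapse of magnitude $\eta/n$. Signs follow Dale's law. No edge is a loop, since $j\ne0$. No synapse is assigned twice, since the types, levels and signs of its ends determine the coefficient that produced it. Finally, set $W_{ii}=\pm1/n$ according to type, and $d_i=\ell_X+W_{ii}$, which is positive for large $n$.

Take $w_E=w_I=1/n$, and let $C$ be the indicator of E-I contacts. If a neuron at $(X,k)$ lies in one of the bipartite graphs above, its degree there divided by $n$ is $c/N_X[k]+O(1/n)$. Its three totals in (N2) and (N3) therefore fall short of $a_X,b_X,g_X$ by
$$F_X^{\,l}[k]/N_X[k]+O(1/n),\qquad l=1,2,3.$$
When $a_X=b_X=0$, the first two totals are zero. By Remark 1, the return synapses are the only ones between distinct neurons that do not support their targets. Hence
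$$\frac{((W-D)\xi)_i}{\xi_i}=\frac{F^4_X[k]}{N_X[k]}+O(1/n).$$
There are finitely many levels. By (13), for large $n$ the network has the given profile and $\xi$ is self-sustaining. Apply Lemma 1. ∎

**Corollary 1 (Which exponents matter).**

1. If $a_X=b_X$ for both types, then $\Lambda^\star=\Lambda(2)$. If also $a_X<\ell_X$ for both types, then $\Lambda^\star<0$ is equivalent to (6).
2. For every $\eta$, every $p_0\in(1,\infty)$ and every neighborhood $U$ of $p_0$, some profile has $\Lambda(p_0)<0$ and $\Lambda(p)>0$ for all $p\notin U$.

*Proof.* In the first case $m_X$ does not depend on $p$, and $M_2=(1-\eta)/2$ is minimal by (7).

For the second, take $0<a_E<b_E$ and $a_I>b_I>0$. Then $m_E$ is strictly increasing and $m_I$ is strictly decreasing. Choose $\ell_E,\ell_I$ so that both margins are positive at $p_0$, but so small that one of them is negative at each $p\notin U$. Since $\Lambda(p)\ge\max_X(-m_X(p))$, it remains only to take $g_Eg_I$ small enough for (3) to hold at $p_0$. ∎

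## 4 Homogeneous networks with fixed weights

We now work in the setting of the general E-I network theorem of [1]. Fix positive dissipation rates $d_X$ and positive magnitudes $w_{EE},w_{EI},w_{IE},w_{II}$, with $d_E>w_{EE}$. The first index of a weight is the receiving type. All E-I contacts are reciprocal, and their number is unrestricted. Within type $X$, in-degrees are at most $k^X_{in}$ and out-degrees are at most $k^X_{out}$. As in the proof in [1], every neuron has a self-synapse, which is counted in these degrees. Thus

$$\ell_E=d_E-w_{EE},\quad\ell_I=d_I+w_{II},\quad a_X=w_{XX}(k_{in}^X-1),\quad b_X=w_{XX}(k_{out}^X-1).$$

**Theorem 3 (Threshold and size of counterexamples).** Let Assumption 1 hold.

1. If $\ell_X>\sqrt{a_Xb_X}$ for both types, every network in this class is monostable.
2. If $\ell_X<\sqrt{a_Xb_X}$ for a type $X$, some network in this class has two equilibria at one input. Apart from self-synapses, its $X$-to-$X$ graph is acyclic and its $Y$-to-$Y$ graph is empty.
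3. Suppose that $a_X,b_X$ are positive and distinct, and that $\ell_Y>\sqrt{a_Yb_Y}$. Vary only $d_X$, so that $\ell_X=(1-\delta)\sqrt{a_Xb_X}$. As $\delta\downarrow0$, the smallest network in the class that is not monostable has $\exp(\Theta(\delta^{-1/2}))$ neurons.

*Proof of 1.* Following [1], let $P$ be diagonal, with entry $1/w_{XY}$ on $V_X$. Let $G_X$ be the off-diagonal part of the $X$-to-$X$ block of $W$. The E-I terms cancel, leaving
$$x^\top P(W-D)x=\sum_X\frac{x_X^\top G_Xx_X-\ell_X\|x_X\|_2^2}{w_{XY}}.\tag{14}$$
Schur's test gives $\|G_X\|_2\le\sqrt{a_Xb_X}$. So (14) is negative definite, and Fact A applies.

*Proof of 2.* Write $\omega=\sqrt{a_Xb_X}$ and $\ell_X=(1-\delta)\omega$, where $0<\delta<1$. Put $k_1=k_{in}^X-1$, $k_2=k_{out}^X-1$ and $L=\lceil\pi/\sqrt\delta\,\rceil$.

Define an acyclic graph $H$ with layers $l=0,\dots,L$. Layer $l$ consists of the $n_l$ words in $\{1,\dots,k_2\}^l\times\{1,\dots,k_1\}^{L-l}$. Draw an edge from a word in layer $l$ to a word in layer $l+1$ when they agree outside position $l+1$. In-degrees are at most $k_1$ and out-degrees at most $k_2$. The number of edges between these two layers is
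$$k_2n_l=k_1n_{l+1}=\sqrt{k_1k_2n_ln_{l+1}}.$$

Let $G_{vv'}=w_{XX}$ if $v'\to v$ is an edge, and $G_{vv'}=0$ otherwise. Let $r$ be the positive unit vector proportional to $n_l^{-1/2}\sin\frac{\pi(l+1)}{L+2}$ on layer $l$. Then
$$r^\top Gr=\omega\cos\frac{\pi}{L+2}\ge\omega(1-\delta/2).$$
Hence $f=Gr-\ell_Xr$ satisfies $f^\top r\ge\delta\omega/2$. Some entries of $f$ are negative, and we use neurons of type $Y$ to redistribute the surplus.

Fix $0<\kappa<\min(\omega/4,\ w_{EI}w_{IE}/\ell_Y)$. With $|H|$ the number of vertices, put
$$\gamma=\kappa\delta/\sqrt{|H|},\qquad c_v=\lceil f_v/\gamma\rceil-1.$$
Since $\|r\|_1\le\sqrt{|H|}$, we have
$$\gamma c_v<f_v,\qquad c^\top r\ge f^\top r/\gamma-\sqrt{|H|}\ge1.\tag{15}$$

Let $S=\max_v|c_v|$. For $v\in H$, $j\in\mathbb Z/S\mathbb Z$ and $\sigma=\pm1$, create a type-$X$ neuron $(v,j,\sigma)$ with $\xi=\sigma r_v$. For each $j$ and $\sigma$, create a type-$Y$ neuron $(j,\sigma)$ with $\xi=\sigma\gamma/w_{XY}$. Besides the self-synapses, wire them as follows.

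- For each edge $v'\to v$ of $H$, the neuron $(v,j,\sigma)$ receives a synapse from whichever of $(v',j,\pm1)$ supports it.
- For each $v$ and each $h=1,\dots,|c_v|$, the neuron $(j,\sigma)$ has a reciprocal contact with one of $(v,j+h,\pm1)$. Choose the one that supports $(j,\sigma)$ if $c_v>0$, and the other if $c_v<0$.

The degree bounds hold, and each $(v,j,\sigma)$ has exactly $|c_v|$ contacts. By Remark 1, the quantity $\operatorname{sgn}(\xi_i)((W-D)\xi)_i$ equals
$$f_v-\gamma c_v\ \text{ at }(v,j,\sigma),\qquad w_{YX}\,c^\top r-\ell_Y\gamma/w_{XY}\ \text{ at }(j,\sigma).$$
Both are positive, by (15) and $\gamma\le\kappa$. Lemma 1 gives two equilibria.

*Proof of 3.* The network just built has $2S(|H|+1)$ neurons. Here $|H|\le(L+1)\max(k_1,k_2)^L$, and $S=O(\sqrt{|H|}/\delta)$ because $\|f\|_2\le2\omega$. This proves the upper bound.

Conversely, suppose that a network in the class is not monostable. By Fact A, the form (14) is not negative definite, although its $Y$ part is. So $U=G_X/\omega$ satisfies $x^\top Ux\ge1-\delta$ for some unit vector $x$. Since $\|U\|_2\le1$, we get $\|Ux-x\|_2\le\sqrt{2\delta}$. Telescoping gives
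$$\|U^kx\|_2\ge1-k\sqrt{2\delta}\ge\tfrac12\qquad\text{for }k=\lfloor(8\delta)^{-1/2}\rfloor.$$

Put $\chi=\max(a_X/b_X,\ b_X/a_X)>1$. One of the induced norms $\|U\|_1$ and $\|U\|_\infty$ is at most $\chi^{-1/2}$, so $\|U^k\|_2\le\sqrt{|V|}\,\chi^{-k/2}$. Therefore
$$|V|\ge\tfrac14\,\chi^{\lfloor(8\delta)^{-1/2}\rfloor}.\qquad∎$$
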